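# Sharp Stepsizes and Optimal Network Dependence for Decentralized Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Zhang introduced a decentralized conjugate gradient method (NDCG) and gave a convergence theorem in which the constant stepsize shrinks with both the number of nodes and the spectral gap $1-\sigma$. We determine how large the stepsize can be. For $L$-smooth, $\ell$-weakly convex local functions and positive semidefinite mixing matrices, the threshold has order $\min\{1/L,(1-\sigma)/\sqrt{\ell L}\}$, and the second term has leading constant exactly one. In particular, convex problems need no network-dependent stepsize. For general smooth problems we find the threshold, up to an absolute factor, on every mixing matrix. We then modify the tracking step so that $\sqrt{1-\sigma}$ replaces $1-\sigma$ and only one vector is exchanged per iteration. The resulting method has the optimal dependence on the spectral gap. Both methods converge linearly under the Polyak–Łojasiewicz condition.

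**Key words.** decentralized optimization, conjugate gradient method, gradient tracking, constant stepsize, weak convexity, communication complexity

## 1. INTRODUCTION

Let the $n\ge2$ nodes of a connected undirected network cooperate to solve
$$\min_{z\in\mathbb R^p}F(z):=\frac1n\sum_{i=1}^nf_i(z).\tag{1.1}$$
Node $i$ knows only $f_i$, whose gradient is $L$-Lipschitz. It communicates with its neighbors through a mixing matrix with spectral gap $1-\sigma$.

Gradient tracking (GT) [3, 4] solves (1.1) with a constant stepsize. For positive semidefinite mixing, Koloskova et al. [5] allow stepsizes of order $(1-\sigma)/L$, up to logarithms, on nonconvex problems. In the strongly convex case, Alghunaim et al. [6] separate the effects of the two ends of the spectrum, and Tian et al. [7] compute exact worst-case rates of two GT methods. Network-independent stepsizes are known for NIDS on convex problems [8]. These analyses concern methods that are linear in the gradients.

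Conjugate gradient (CG) methods are not linear in this sense, and less is known about their decentralized versions [9, 10]. Dai [2] proved that the centralized Polak–Ribière–Polyak (PRP) method converges with stepsize at most $1/(4L)$. Building on this, Wang, Wu and Zhang [1] proposed NDCG and gave an $O(1/T)$ bound for nonconvex problems. Their stepsize is at most $(1-\sigma)/((1+n\sigma)L)$. They also proposed a memoryless BFGS method, DMBFGS, for strongly convex problems. In the later nonconvex quasi-Newton framework of Wu and Wang [11], the stepsize still depends on $n$, and it involves the cube of the gap.

For general first-order methods, order $1/(\sqrt{1-\sigma}\,\epsilon)$ communication rounds are necessary on nonconvex problems. Sun and Hong [12] and Yuan et al. [13] attain this up to logarithms, using inner communication loops. For strongly convex problems, the lower bound of Scaman et al. [14] is attained without inner loops by Song et al. [15].

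We call $f_i$ $\ell$-weakly convex if $f_i+\frac\ell2\|\cdot\|^2$ is convex. The value $\ell=L$ is always valid, so this parameter adds no hypothesis. We prove three results.

1. NDCG converges at rate $O(1/T)$, with constants independent of $n$, whenever
$$\frac{\alpha^2\ell L}{(1-\sigma)^2}+128\chi^2\alpha L<1.$$
Here $\alpha$ is the stepsize, and $\chi=1$ for positive semidefinite mixing. To our knowledge, this dependence on $\ell$ has not appeared in the literature even for GT.
2. The condition is sharp. Its first term has the exact constant as $\sigma\to1$, and for $\ell=L$ it has the correct order on every network. Our examples also show that the theorem of [1] needs a correction when the mixing matrix has an eigenvalue near $-1$.
3. An accelerated decentralized CG method (ADCG) admits stepsizes of order $\min\{1/L,\sqrt{(1-\sigma)/(\ell L)}\}$. It appears to be the first decentralized CG method with the optimal dependence on the gap. On strongly convex problems with condition number $\kappa_f$, it needs $O((\kappa_f+\sqrt{\kappa_f/(1-\sigma)})\log(1/\epsilon))$ iterations.

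Section 2 contains the algorithms and their analysis. Section 3 proves sharpness, and Section 4 concludes.

### 1.1. Notation

Local vectors $y_i\in\mathbb R^p$ are stacked into $y\in\mathbb R^{np}$, and $\bar y$ is their average. Put $M=\frac1n\mathbf 1\mathbf 1^{\mathsf T}\otimes I_p$ and $y_\perp=y-My$. We write
$$f(x)=\sum_if_i(x_i),\qquad g^t=\nabla f(x^t),\qquad F^*=\inf F,\qquad D^t=F(\bar x^t)-F^*.$$
For $B\succeq0$, let $\langle y,y'\rangle_B=y^{\mathsf T}By'$ and $\|y\|_B^2=\langle y,y\rangle_B$. For any sequence, $\Delta y^t=y^{t+1}-y^t$. An omitted time index is $t$. The letter $C$ denotes absolute constants, and $\rho(\cdot)$ is the spectral radius.

## 2. ALGORITHM DEVELOPMENT AND CONVERGENCE RESULTS

The following assumption is in force throughout. With $\ell=L$, it follows from the assumption in [1], where each $f_i$ is bounded below.

**Assumption 1.** $F^*>-\infty$. Each $f_i$ has an $L$-Lipschitz gradient and is $\ell$-weakly convex, where $0\le\ell\le L$.

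**Definition 1.** A mixing matrix $\tilde W$ is symmetric and doubly stochastic. Its entries are positive on the diagonal and on the edges of the network, and zero elsewhere.

Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We set $W=\tilde W\otimes I_p$, $A=I-W$, and
$$\sigma=\max\{\lambda_2,-\lambda_n\},\qquad\delta=1-\sigma,\qquad\chi=\max\Big\{1,\frac{1-\lambda_n}{1+\lambda_n}\Big\}.$$

### 2.1. Review of NDCG and the PRP Step

Both methods of this paper maintain a gradient estimate $\tilde v^t$ with $M\tilde v^t=Mg^t$. They start from $d^0=-\tilde v^0$ and use the directions
$$d_i^{t+1}=-\tilde v_i^{t+1}+\beta_i^{t+1}d_i^t,\qquad\beta_i^{t+1}=\frac{\langle\tilde v_i^{t+1},g_i^{t+1}-g_i^t\rangle}{\|\tilde v_i^t\|^2},\tag{2.1}$$
with $\beta_i^{t+1}=0$ if $\tilde v_i^t=0$.

**Algorithm 1 (NDCG [1]).** Given $x^0$ and $\alpha>0$, set $v^0=g^0$ and $\tilde v^0=v^0+Ax^0/\alpha$. For $t\ge0$:

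1. $x^{t+1}=x^t+\alpha d^t$.
2. $v^{t+1}=W(v^t+g^{t+1}-g^t)$ and $\tilde v^{t+1}=v^{t+1}+Ax^{t+1}/\alpha$.
3. Compute $d^{t+1}$ by (2.1).

Theorem 2.8 of [1] states that $\min_{t\le T}\{\|\tilde v^t\|^2+\|v^t_\perp\|^2+\|x^t_\perp\|^2\}=O(1/T)$ if
$$\alpha<\min\Big\{\frac{(1-\sigma^2)n}{32L^2},\ \frac{2(5-2\sqrt5)(1-\sigma^2)}{4n(5\sigma^2L^2+18-8\sqrt5)+5L},\ \frac{2\sqrt5-4}{5L}\Big\}.\tag{2.2}$$
By the AM–GM inequality, the middle entry is below $\delta/((1+n\sigma)L)$. This raises the question: *how much of the loss against Dai's centralized stepsize is necessary?*

We work with the scaled quantities
$$s^t=x^{t+1}-x^t,\qquad h^t=\alpha(g^{t+1}-g^t),\qquad u^t=-\alpha\tilde v^t,\qquad e^t=s^t-u^t.$$
Thus $e$ is the conjugate correction, and $\|h_i\|\le\alpha L\|s_i\|$. The first bound below is essentially that of [1, 2]. The second controls the correction by increments alone, and this is what frees the stepsize from the gap.

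**Lemma 2.1.** *If $\alpha L\le1/40$, then*
$$\|e^t\|\le2\alpha L\|u^t\|,\qquad\|e^{t+1}\|\le2\|h^t\|+2\alpha L\|\Delta u^t\|.\tag{2.3}$$

*Proof.* We prove both bounds at each node by induction, starting from $e^0=0$. If $u_i^t=0$, then $e_i^{t+1}=0$. Otherwise (2.1) gives
$$\|e_i^{t+1}\|\le\varrho\|u_i^{t+1}\|,\qquad\varrho=\|h_i^t\|\|s_i^t\|/\|u_i^t\|^2.$$
By induction, $\|s_i^t\|\le1.05\|u_i^t\|$. Hence $\varrho\le2\alpha L$ and $\varrho\|u_i^t\|\le2\|h_i^t\|$. The first bound follows at once, and the second follows from $\|u_i^{t+1}\|\le\|u_i^t\|+\|\Delta u_i^t\|$. Minkowski's inequality gives the stacked versions. ∎

Our analysis combines the Lagrangian function
$$\Psi^t=\alpha f(x^t)-\langle\alpha g^t+u^t,x^t\rangle$$
with a sector inequality for increments. Lagrangian potentials appear in [18]. Sector inequalities are standard in the control-theoretic study of algorithms [17], and [7] applies them to the increments of GT.

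**Lemma 2.2.** *If $\alpha L\le1/40$, then*
$$\|h\|^2\le\alpha(L-\ell)\langle h,s\rangle+\alpha^2\ell L\|s\|^2,\tag{2.4}$$
$$|\Psi+\langle u,x_\perp\rangle-\alpha nF(\bar x)|\le\tfrac{\alpha L}2\|x_\perp\|^2,\tag{2.5}$$
$$\Delta\Psi\le-(1-3\alpha L)\|u\|^2-\langle h+\Delta u,x^{t+1}\rangle.\tag{2.6}$$

*Proof.* The function $f+\frac\ell2\|\cdot\|^2$ is convex with an $(L+\ell)$-Lipschitz gradient. Cocoercivity [21, Theorem 2.1.5] gives $\|h+\alpha\ell s\|^2\le\alpha(L+\ell)\langle h+\alpha\ell s,s\rangle$, which is (2.4).

Since $M(\alpha g+u)=0$, we have $\Psi+\langle u,x_\perp\rangle=\alpha(f(x)+\langle g,Mx-x\rangle)$. Smoothness of $f$ gives (2.5). It also gives
$$\Delta\Psi\le-\langle u,s\rangle+\tfrac{\alpha L}2\|s\|^2-\langle h+\Delta u,x^{t+1}\rangle,$$
and (2.6) follows from (2.3). ∎

### 2.2. Convergence of NDCG

Put $r=\alpha v_\perp$, $w=Ax$ and $q=Ar-Wh$. Algorithm 1 gives
$$u_\perp=-(w+r),\qquad r^{t+1}=W(r+h_\perp),\qquad\Delta w=As,\qquad\Delta u=q-As.\tag{2.7}$$
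We measure progress by
$$R^t=\|u^t\|^2+\|r^t\|^2,\qquad G^t=\frac{R^t}{n\alpha^2}=\frac{\|\tilde v^t\|^2+\|v_\perp^t\|^2}n.$$
The nonzero eigenvalues of $A$ are at least $\delta$. Therefore
$$\|\bar g\|^2\le G,\qquad\|w\|^2\le2R,\qquad\|x_\perp\|^2\le2R/\delta^2,\tag{2.8}$$
so $G$ controls every term of the residual used in [1].

Fix $0\le k\le T$, and write
$$[y]=\Big(\sum_{t=k}^T\|y^t\|^2\Big)^{1/2},\qquad\eta=\chi^2\alpha L,\qquad K=[h]+\sqrt{R^k/\chi}.$$
The next two lemmas do not involve $\delta$.

**Lemma 2.3.** *If $\eta\le1/128$, then $[q]\le2\chi K$, $[e]\le3K$ and $[As]\le14\chi^2K$.*

*Proof.* Every eigenvalue $\lambda$ of $W$ satisfies $\sum_{j\ge0}(1-\lambda)^2\lambda^{2j}\le\chi$ and $\sum_{j\ge0}(1-\lambda)|\lambda|^j\le\chi$. By Young's convolution inequality in an eigenbasis,
$$y^{t+1}=Wy^t+\psi^t\quad\Longrightarrow\quad[Ay]\le\sqrt\chi\,\|y^k\|+\chi[\psi].$$
Applied to $r$, this gives $[Ar]\le\chi K$, so $[q]\le\chi K+[h]\le2\chi K$. Applied to $u^{t+1}=Wu+q-Ae$, it gives
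$$[Au]\le\sqrt{\chi R^k}+\chi(\chi K+[h]+2[e])\le2\chi^2(K+[e]).$$
Hence $[As]\le\chi^2(2K+4[e])$ and $[\Delta u]\le4\chi^2(K+[e])$. By (2.3),
$$[e]\le2\alpha L\sqrt{R^k}+2[h]+2\alpha L[\Delta u]\le2K+8\eta(K+[e]).$$
Thus $[e]\le3K$, and the bound on $[As]$ follows. ∎

**Lemma 2.4.** *Let $B=(I+W)/2$ and $E=\frac12(\|u\|_B^2+\|w\|_B^2)$. If $\eta\le1/128$, then*
$$(1-76\eta)[h]^2+\alpha(L-\ell)E^{T+1}\le78\chi\alpha LR^k+\alpha^2\ell L[s]^2.\tag{2.9}$$

*Proof.* Consider one coordinate in an orthonormal eigenbasis of $W$. Let $\lambda$ be its eigenvalue, $a=1-\lambda$ and $b=1-a/2$. By (2.7),
$$\lambda h=-a(u+w)-q,\qquad\Delta u=q-as,\qquad\Delta w=as,\qquad u=s-e.$$
Expanding gives the identity
$$\lambda hs+\tfrac12\Delta(u^2+w^2)=-2abs^2+as(2e-q)+\tfrac12q^2-eq.$$
Multiply by $b$ and maximize the right side over $bs$. The result is at most
$$\tfrac a8(2e-q)^2+b(\tfrac12q^2-eq)\le e^2-eq+\tfrac12q^2.$$
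Also $0\le1-b\lambda\le3a/2$. Summing over coordinates and times, and using Lemma 2.3, we obtain
$$\sum_{t=k}^T\langle h^t,s^t\rangle+E^{T+1}-E^k\le\tfrac32[h][As]+[e]^2+[e][q]+\tfrac12[q]^2\le38\chi^2K^2.$$
Insert this into the sum of (2.4), and use $E^k\le\frac32R^k$ and $K^2\le2[h]^2+2R^k/\chi$. ∎

**Theorem 2.5.** *Suppose that*
$$\gamma:=1-\frac{\alpha^2\ell L}{\delta^2}-128\chi^2\alpha L>0.\tag{2.10}$$
*Then NDCG satisfies, for every $k\ge0$,*
$$\sum_{t\ge k}G^t\le\frac{4D^k}{\gamma\alpha}+\frac{C\tau}{\gamma^2}G^k,\qquad\tau=\chi^3+\frac1\delta+\frac{\chi\alpha L}{\delta^2}.\tag{2.11}$$
*In particular, $\min_{t<T}G^t=O(1/T)$, $x^t_\perp\to0$ and $\nabla F(\bar x^t)\to0$.*

*Proof.* Put $\theta=\alpha^2\ell L/\delta^2$, $N^2=[u]^2+[r]^2$ and $X=\tau R^k$.

We first bound the tracking error. From $\|r^{t+1}\|\le\sigma\|r\|+\|h\|$ and convexity, $\|r^{t+1}\|^2\le\sigma\|r\|^2+\|h\|^2/\delta$. Summing,
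$$[r]^2+\|r^{T+1}\|^2/\delta\le R^k/\delta+[h]^2/\delta^2.$$
Divide (2.9) by $1-76\eta\in[0.4,1]$ and use $[s]\le(1+2\eta)[u]$. Since $\theta(1+2\eta)^2\le\theta+5\eta\le1-76\eta$, we have $\theta(1+2\eta)^2/(1-76\eta)\le\theta+81\eta$. Therefore
$$[r]^2+Z\le195X+(\theta+81\eta)[u]^2,\qquad Z:=\frac{\|r^{T+1}\|^2}\delta+\frac{\alpha(L-\ell)}{\delta^2}E^{T+1}.\tag{2.12}$$
In particular, $N^2\le2[u]^2+195X$.

Next we estimate the decrease of $\Psi$. By (2.7), $h+\Delta u=A(r+h-s)$ and $\langle u-r,w\rangle=\|r\|^2-\|u_\perp\|^2$. Since $Ax^{t+1}=w+As$, inequality (2.6) gives
$$\Delta\Psi\le-(1-3\eta)\|u\|^2+\|r\|^2+\langle e-h,w\rangle+\langle s-r-h,As\rangle.$$
By (2.3), $[h]\le1.02\alpha L[u]$. Together with (2.8) and Lemma 2.3, this yields
$$[e-h]\le3.02\eta[u],\quad[w]\le\sqrt2N,\quad[s-r-h]\le1.44N,\quad[As]\le14(1.02\eta[u]+\sqrt X).$$
Summing and applying the Cauchy–Schwarz inequality,
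$$[u]^2\le\Psi^k-\Psi^{T+1}+[r]^2+28\eta[u]N+21\sqrt XN.\tag{2.13}$$

We now bound the endpoint values. By (2.5) and (2.8), $\Psi^k\le\alpha nF(\bar x^k)+2X$. We claim that $\Psi^{T+1}+Z\ge\alpha nF^*$. By (2.5), it suffices to show that $Z-\langle u,x_\perp\rangle-\frac{\alpha L}2\|x_\perp\|^2\ge0$ at time $T+1$. In the eigenbasis of Lemma 2.4, coordinates with $a=0$ contribute nonnegative terms. A coordinate with $a\ge\delta$ has $u=-(ax+r)$ and contributes at least
$$ax^2+rx+\frac{r^2}\delta-\frac{\alpha L}2x^2+\frac{\alpha(L-\ell)}2\Big(1-\frac a2\Big)x^2\ \ge\ \Big(a-\frac\delta4-\frac{\alpha\ell}2-\frac{\alpha La}4\Big)x^2.$$
This is nonnegative, because $\alpha\ell\le\delta\sqrt\theta\le\delta\le a$ and $\alpha L\le1$. The claim follows.

Finally, add (2.12) and (2.13), and use $[u]N\le\frac34[u]^2+\frac13N^2\le\frac32[u]^2+65X$. We obtain
$$\gamma[u]^2\le(1-\theta-123\eta)[u]^2\le\alpha nD^k+212X+21\sqrt XN.$$
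Hence $\gamma N^2\le2\alpha nD^k+619X+42\sqrt XN$. Young's inequality gives $N^2\le4\alpha nD^k/\gamma+CX/\gamma^2$. Divide by $n\alpha^2$ and let $T\to\infty$ to get (2.11). The limits follow from (2.8) and $\|\nabla F(\bar x)-\bar g\|\le L\|x_\perp\|/\sqrt n$. ∎

**Remark 2.1.**

(a) If $W\succeq0$, then $\gamma\ge1/4$ whenever
$$\alpha\le\min\Big\{\frac1{256L},\frac{\delta}{2\sqrt{\ell L}}\Big\}.$$
Up to an absolute constant, this exceeds (2.2) by a factor of at least $(1+n\sigma)\min\{1/\delta,\sqrt{L/\ell}\}$. On a ring with lazy weights, (2.2) requires $\alpha L=O(n^{-3})$. Theorem 2.5 allows order $n^{-2}$ in general and order one for convex functions. We have not optimized the constant 128, so (2.2) can be numerically larger on small networks.

(b) The PRP formula enters only through (2.3). The theorem thus covers every conjugate parameter whose absolute value is at most that in (2.1), including PRP+ and plain GT.

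### 2.3. Accelerated Decentralized CG Method

Section 3 shows that NDCG cannot improve on the order of (2.10) in the worst case. To go further, we keep the PRP step and change the tracker. Let
$$Q=(I-W)/200,\qquad0<\omega\le\sqrt{(1-\lambda_2)/200}.$$

**Algorithm 2 (ADCG).** Given $x^0$, $\alpha$ and $\omega$, set $\tilde v^0=g^0$ and $m^0=0$. For $t\ge0$:

1. $s^t=\alpha d^t$ and $x^{t+1}=x^t+s^t$.
2. $\tilde v^{t+1}=\tilde v^t+g^{t+1}-g^t+\alpha^{-1}Q(x^t+m^t+8s^t)$.
3. $m^{t+1}=(1-\omega)m^t+s^t$.
4. Compute $d^{t+1}$ by (2.1).

Each node evaluates one gradient and broadcasts one vector per iteration. On a single node, ADCG is Dai's method. Without $m$, Step 2 is of EXTRA type [19]. Momentum has also been used to accelerate communication in [15, 16]. Here it is placed so that the decrease of an energy absorbs the conjugate correction.

#### 2.3.1. Convergence of ADCG

For this method we redefine
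$$R=\|u\|^2+\|x\|_Q^2+\|m\|_Q^2,\qquad G=\frac R{n\alpha^2},\qquad E=\tfrac12R+2\langle x+m,u\rangle_Q+2\|e\|^2.$$
We will use $\omega\le1/10$ and
$$\Delta u=-h-Q(x+m+8s),\qquad\|Qy\|\le\tfrac1{10}\|y\|_Q,\qquad\omega\|y_\perp\|\le\|y\|_Q.\tag{2.14}$$

**Lemma 2.6.** *If $\alpha L\le1/40$, then $R/4\le E\le R$ and*
$$\Delta E\le2\alpha\ell\|s\|^2-\frac{\|h\|^2}{2\alpha L}-\frac13\|s\|_Q^2-\frac\omega2\|m\|_Q^2.$$

*Proof.* The bounds on $E$ follow from $2|\langle x+m,u\rangle_Q|\le R/5$ and $2\|e\|^2\le R/200$.

Expand the three squares in $R$, using $u=s-e$ and $\frac12\|s-\omega m\|_Q^2\le\|s\|_Q^2+\omega^2\|m\|_Q^2$. This gives
$$\tfrac12\Delta R\le-\langle h,s\rangle+\tfrac12\|\Delta u\|^2-\langle e,\Delta u\rangle-\tfrac{13}2\|s\|_Q^2-(\omega-\omega^2)\|m\|_Q^2.$$
Since $Q(x+m)=-\Delta u-h-8Qs$ and $\Delta(x+m)=2s-\omega m$,
$$\Delta\langle x+m,u\rangle_Q=-\|\Delta u\|^2-\langle h+6Qs+\omega Qm,\Delta u\rangle+\langle2s-\omega m,s-e\rangle_Q.$$
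Young's inequality, (2.14) and (2.3) give
$$\begin{aligned}
-\langle e+2h+12Qs+2\omega Qm,\Delta u\rangle&\le\|\Delta u\|^2+\|e\|^2+4\|h\|^2+1.44\|s\|_Q^2+0.04\omega^2\|m\|_Q^2,\\
2\langle2s-\omega m,s-e\rangle_Q&\le4.7\|s\|_Q^2+2.1\omega^2\|m\|_Q^2+0.3\|e\|^2,\\
2\|e^{t+1}\|^2&\le16\|h\|^2+0.01\|\Delta u\|^2.
\end{aligned}$$
When these are combined, $\|\Delta u\|^2$ and $\|e\|^2$ have negative coefficients. Dropping them,
$$\Delta E\le-\langle h,s\rangle+20\|h\|^2-0.36\|s\|_Q^2-(\omega-3.14\omega^2)\|m\|_Q^2.$$
By (2.4) and $|\langle h,s\rangle|\le\alpha L\|s\|^2$, we have $-\langle h,s\rangle\le2\alpha\ell\|s\|^2-\|h\|^2/(\alpha L)$. Since $20\le1/(2\alpha L)$, the lemma follows. ∎

**Theorem 2.7.** *There is an absolute constant $c_0>0$ such that, for every mixing matrix and every*
$$0<\alpha\le\min\Big\{\frac1{40L},\frac{c_0\,\omega}{\sqrt{\ell L}}\Big\},$$
*ADCG satisfies, for all $k\ge0$,*
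$$\sum_{t\ge k}G^t\le\frac{4D^k}\alpha+C\tau G^k,\qquad\tau=\frac1\omega+\frac{\alpha L}{\omega^2}.$$

*Proof.* Let $\Phi=\Psi+2\langle u,(x-m)_\perp\rangle$. Since $\Delta(x-m)=\omega m$, (2.6) and (2.14) give
$$\begin{aligned}\Delta\Phi\le{}&-0.9\|u\|^2+\langle x+m+8s,\,-x+s+2(1-\omega)m\rangle_Q\\&+\frac2\omega\|h\|(\|x\|_Q+\|m\|_Q)+2\|u\|\|m\|_Q.\end{aligned}$$
Apart from $-0.9\|u\|^2-\|x\|_Q^2$, each term is bounded by a product with a factor $\|m\|_Q$, $\|s\|_Q$ or $\|h\|/\omega$. By Young's inequality there is an absolute constant $C_1\ge6$ with
$$\Delta\Phi\le-\tfrac12R+C_1\big(\|m\|_Q^2+\|s\|_Q^2+\|h\|^2/\omega^2\big).$$
Define $P=\Phi+2C_1\tau E$. Lemma 2.6 and $\tau\ge10$ give
$$\Delta P\le-\tfrac12R+4C_1\tau\alpha\ell\|s\|^2.$$
Here $\tau\alpha\ell\le c_0+c_0^2$ and $\|s\|^2\le2R$. Thus $\Delta P\le-R/4$ for a sufficiently small $c_0$.

By (2.5) and (2.14), $|\Phi-\alpha nF(\bar x)|\le3\tau R$. Since $R/4\le E\le R$, it follows that
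$$\alpha nF^*\le P\le\alpha nF(\bar x)+C\tau R.$$
Summing the decrease of $P$ proves the theorem. ∎

### 2.4. Complexity of the Two Methods

To treat both methods together, let $\omega=\sqrt{(1-\lambda_2)/200}$ for ADCG. For NDCG, let $\omega=\delta$ and assume $W\succeq0$, which can be arranged by using $(I+W)/2$. We may take $c_0\le1/256$.

**Corollary 2.8.** *Choose any positive $\hat\ell\in[\ell,L]$, and let $\alpha=c_0\min\{1/L,\omega/\sqrt{\hat\ell L}\}$.*

*(a) Either method reaches $\|\bar g^t\|^2+\frac{\hat\ell L}n\|x_\perp^t\|^2\le\epsilon$ at some*
$$t\le\frac C\epsilon\Big(LD^0+\frac{\sqrt{\hat\ell L}}\omega\Big(D^0+\frac{G^0}{\hat\ell}\Big)\Big).$$

*(b) Suppose $\|\nabla F\|^2\ge2\mu(F-F^*)$ with $0<\mu\le L$, and take $\hat\ell=\max\{\ell,\mu\}$. Then*
$$\frac\mu{24}D^t\le G^t\le\Gamma\Big(1-\frac1\Gamma\Big)^tG^0,\qquad\Gamma=C\Big(\frac L\mu+\frac{\sqrt{\hat\ell L}}{\omega\mu}\Big).$$

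*Proof.* By (2.8) or (2.14), $\|\bar g\|^2+\hat\ell L\|x_\perp\|^2/n\le2G$. For both methods $\tau\le3\sqrt{L/\hat\ell}/\omega$. Hence Theorems 2.5 and 2.7 give
$$S_k:=\sum_{t\ge k}G^t\le C\Big(LD^k+\frac{\sqrt{\hat\ell L}}\omega\Big(D^k+\frac{G^k}{\hat\ell}\Big)\Big).\tag{2.15}$$
This proves (a).

For (b), let $z$ minimize $F+\hat\ell\|\cdot-\bar x\|^2$. Put $\varrho=\|z-\bar x\|$ and $Y=\|\bar g\|^2/\hat\ell+L\|x_\perp\|^2/n$. Expand around $x_i$, bounding $f_i(\bar x)$ above by smoothness and $f_i(z)$ below by weak convexity. Averaging gives
$$\hat\ell\varrho^2\le F(\bar x)-F(z)\le\|\bar g\|\varrho+\frac\ell2\varrho^2+\frac Ln\|x_\perp\|^2\le\frac34\hat\ell\varrho^2+Y.$$
So both $\hat\ell\varrho^2$ and $F(\bar x)-F(z)$ are at most $4Y$. Since $\|\nabla F(z)\|=2\hat\ell\varrho$, we get $F(z)-F^*\le8\hat\ell Y/\mu$. Therefore $D\le12\hat\ell Y/\mu\le24G/\mu$.

Now (2.15) gives $S_k\le\Gamma G^k=\Gamma(S_k-S_{k+1})$. Thus $G^t\le S_t\le(1-1/\Gamma)^t\Gamma G^0$. ∎

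**Remark 2.2.**

(a) Take $\hat\ell=L$ and a common starting point, so that $G^0=\|g^0\|^2/n$. ADCG then reaches $\|\nabla F(\bar x^t)\|^2\le\epsilon$ in
$$O\Big(\frac{LD^0+G^0}{\sqrt{1-\lambda_2}\,\epsilon}\Big)$$
rounds. The dependence on the gap and on $\epsilon$ matches the lower bounds of [12, 13], with no logarithm or inner loop. For smaller $\ell$, the factor $\sqrt{\ell L}$ is familiar from accelerated proximal-point methods [20].

(b) For $\mu$-strongly convex $f_i$, take $\ell=0$ and $\kappa_f=L/\mu$. Then $\Gamma$ is
$$O\Big(\kappa_f+\frac{\sqrt{\kappa_f}}{1-\sigma}\Big)\ \text{ for NDCG},\qquad O\Big(\kappa_f+\sqrt{\frac{\kappa_f}{1-\lambda_2}}\Big)\ \text{ for ADCG}.$$
The corresponding factor for DMBFGS in [1] is $\kappa_f^2\kappa_H^2/(1-\sigma^2)^2$, where $\kappa_H\ge1$ is the ratio of the eigenvalue bounds on the quasi-Newton matrices. ADCG matches the communication lower bound of [14] when $\kappa_f\le1/(1-\lambda_2)$. For larger $\kappa_f$, the method of [15] has the better bound.

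## 3. WORST-CASE EXAMPLES

Fix $\ell$, $L$ and $\tilde W$. We say that a stepsize *fails* if there are $\epsilon,C_0>0$ with the following property. For every $T$, some problem satisfying Assumption 1, with every $f_i$ bounded below, has a starting point from which NDCG gives
$$D^0+G^0\le C_0\qquad\text{and}\qquad G^t\ge\epsilon\quad\text{for all }t\le T.$$
Failure excludes any bound of the form (2.11), and also the bound of [1, Theorem 2.8].

**Theorem 3.1.** *The stepsize $\alpha$ fails in each of the following cases.*

*(a) $\tilde W$ is arbitrary and $\alpha L\ge2$.*

*(b) $\lambda_2\ge23/24$ and $\alpha\ell\ge3(1-\lambda_2)$, or $\lambda_n\le-2/3$ and $\alpha\ell\ge(1+\lambda_n)^2$.*

*(c) $\sigma\in[1/2,1)$, $\alpha L\le1/8$, $\sigma\alpha^2\ell L>\delta^2$, and $\tilde W=\sigma I+\frac\delta n\mathbf 1\mathbf 1^{\mathsf T}$ for a suitable $n$.*

*Proof.* Take $p=1$ and $f_i(z)=c_iz^2/(2\alpha)+b_iz$. As long as $u_i$ has not vanished, (2.1) gives
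$$s_i^t=\xi_i^tu_i^t,\qquad\xi_i^0=1,\qquad\xi_i^{t+1}=1-c_i(\xi_i^t)^2.\tag{3.1}$$
If $|c_i|\le1/8$, this map is a contraction on $[1-2|c_i|,1+2|c_i|]$. Then $\xi_i^t$ converges geometrically to a limit $\xi_i$ with
$$1/\xi_i=1+c_i\xi_i=\tfrac12\big(1+\sqrt{1+4c_i}\big)\le1+c_i.\tag{3.2}$$

(a) Take $c_i=2$, $b_i=0$ and $x^0=\mathbf 1$. Then $x^1=-\mathbf 1$. For $t\ge1$ we have $\xi_i^t=-1$ and $x^{t+1}=3x^t$.

(b) Let $\lambda=1-a$ be the eigenvalue in question, with eigenvector $\varphi$. Take $c_i=-c$ for all $i$, and let $x^0$ and $(b_i)$ be multiples of $\varphi$. Then $x^t$ and $r^t$ remain multiples of $\varphi$, and nodes with $\varphi_i=0$ do not move. The two coefficients can be initialized arbitrarily. Under (3.1), they evolve by $J_t=J(\xi^t)$, where
$$J(\xi)=\begin{pmatrix}1-a\xi&-\xi\\\lambda ca\xi&\lambda(1+c\xi)\end{pmatrix},\qquad\det J(\xi)=\lambda(1+(c-a)\xi).$$
The characteristic polynomial is $\pi(z)=(z-1+a\xi)(z-\lambda)-c\xi\lambda(z-1)$, so $\pi(1)>0$. Let $J=\lim J_t$. At $c=0$ we have $\rho(J)=|\lambda|<1$. Consider $0\le c\le c_*$ and $1\le\xi\le1+2c$, with $c_*$ chosen as follows.

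- If $\lambda\ge23/24$, let $c_*=3a$. The trace and determinant are positive. At $c=c_*$, $\det J\ge(1-a)(1+2a)>1$.
- If $\lambda=-1+\nu$ with $\nu\le1/3$, let $c_*=\nu^2$. Then $0<\det J(\xi)\le(1-\nu)(1-\nu+4\nu^2)<1$. At $c=c_*$, $\pi(-1)\le\nu^2-2\nu^2(1-\nu)<0$.

In both cases $\rho(J)>1$ at $c_*$, and $c_*\le\min\{\alpha\ell,1/8\}$. Choose $c\in(0,c_*)$ with $\rho(J)=1$. The facts above exclude a double eigenvalue at $1$ or $-1$. So $J$ is diagonalizable, and $\|J\|=1$ in a suitable norm. In that norm,
$$\|J_{t-1}\cdots J_{t_0}-J^{t-t_0}\|\le\exp\Big(\sum_{j\ge t_0}\|J_j-J\|\Big)-1,$$
which tends to zero as $t_0\to\infty$, uniformly in $t$. Hence, for large $t_0$, a nonempty open set of states at time $t_0$ has orbits that are bounded and bounded away from zero.

Each $J_t$ is invertible, so the same holds at time zero. Remove the countably many lines on which some $u^t$ vanishes. Any remaining state gives a bounded NDCG orbit with $\inf_tG^t>0$. Outside an interval containing this orbit, continue each $f_i$ with curvature $L$. This makes $f_i$ bounded below and leaves the orbit unchanged.

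(c) Choose $0<\ell'\le\ell$ and $0<L'<L$ with rational ratio and $\sigma\alpha^2\ell'L'>\delta^2$. Give a fraction $\ell'/(\ell'+L')$ of the nodes the value $c_i=\alpha L'+\varepsilon$, and the others $c_i=-\alpha\ell'+\varepsilon$. Here $\varepsilon>0$ is small. Require $\sum_ib_i=0$, so that $F(z)=\varepsilon z^2/(2\alpha)$.

Let $\Lambda=\operatorname{diag}(c_i)$ and $\Xi_t=\operatorname{diag}(\xi_i^t)$. The state $(x,v)$ lies in $\mathcal X=\{\alpha Mv=M\Lambda x\}$. Every point of $\mathcal X$ is an initial state for suitable $b_i$, and $G$ is a positive definite form on $\mathcal X$. Under (3.1), the iteration is the linear map $J_t$ given by
$$s=-\Xi_t(Ax+\alpha v),\qquad x^+=x+s,\qquad\alpha v^+=W(\alpha v+\Lambda s).$$
This map is invertible. Indeed, $x^+=v^+=0$ implies $\alpha v=\Lambda x$ and $Wx=(I-\Xi_t^{-1}+\Lambda)x$. The last matrix has norm at most $\frac13+\frac18<\sigma$, so $x=v=0$.

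We look for an eigenvalue $1+\zeta>1$ of $J=\lim J_t$. Put
$$\psi=\frac{\sigma\zeta}{\zeta+\delta},\qquad x_i=\frac1{\delta+\zeta/\xi_i+\psi c_i},\qquad\alpha v=\psi\Lambda x+(1-\psi)M\Lambda x.$$
With $s=\zeta x$, the equation $v^+=(1+\zeta)v$ holds by the choice of $\psi$. The equation for $s$ reduces to
$$H(\zeta):=\frac1n\sum_i\frac{c_i+\zeta/\xi_i}{\delta+\zeta/\xi_i+\psi c_i}=0.$$
We have $H(0)=\varepsilon/\delta$. At $\varepsilon=0$, the $c_i$ have mean zero and mean square $\alpha^2\ell'L'$. Then (3.2) gives
$$\delta H'(0)=\frac1n\sum_i\Big(\frac1{\xi_i}-\frac{c_i+c_i^2\xi_i}\delta-\frac{\sigma c_i^2}{\delta^2}\Big)\le1-\frac{\sigma\alpha^2\ell'L'}{\delta^2}<0.$$
So $H(\zeta_1)<0$ for some small $\zeta_1>0$, with all denominators positive on $[0,\zeta_1]$. This persists for small $\varepsilon>0$, when $H(0)>0$. Hence $H$ has a positive root, and $\rho(J)>1$.

Choose $\varrho\in(1,\rho(J))$ that is not the modulus of an eigenvalue. Split each state as $y_++y_-$ according to the eigenvalues outside and inside this radius. In norms adapted to the splitting, $J$ expands $y_+$ by more than $\varrho$ and expands $y_-$ by less than $\varrho$. For large $t$, therefore, $J_t$ preserves the open cone $\|y_+\|>\|y_-\|$ and multiplies $\|y_+\|$ there by at least $\varrho$. Pull this cone back to time zero and remove the countably many hyperplanes $u_i^t=0$. This gives an NDCG orbit with $G^t\to\infty$ and $\inf_tG^t>0$.

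Finally, given $T$, let $\phi$ be a $C^1$ function that equals $z^2/2$ on an interval containing all iterates up to time $T$ and is affine on each side of it. Replace $f_i$ by $F+(c_i-\varepsilon)\phi/\alpha+b_iz$. These functions are bounded below and satisfy Assumption 1. Neither $F$ nor those iterates change. ∎

**Remark 3.1.**

(a) Let $\ell=L$ and $\delta_*=\min\{1-\lambda_2,(1+\lambda_n)^2\}$. Since $\delta\ge\delta_*$ and $\chi^2\le4/\delta_*$, Theorem 2.5 applies whenever $\alpha L\le\delta_*/600$. Every $\alpha$ with $\alpha L\ge48\delta_*$ fails, by case (a) if $\delta_*\ge1/24$ and by case (b) otherwise. Thus the threshold is $\Theta(\delta_*/L)$ on every network.

(b) Fix $n=2$ and $L$, and let $\lambda_n\to-1$. Condition (2.2) permits stepsizes of order $1+\lambda_n$, and these fail. So [1, Theorem 2.8] does not hold for all mixing matrices. The proof of [1, Lemma 2.7] uses $\|s\|^2_{I-W}\le\|s\|^2$, which requires $W\succeq0$.

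(c) Let $\alpha^*$ be the infimum of the stepsizes that fail on some positive semidefinite mixing matrix with a given $\sigma$. Theorem 2.5 and cases (a) and (c) give
$$\alpha^*=\Theta\Big(\min\Big\{\frac1L,\frac{1-\sigma}{\sqrt{\ell L}}\Big\}\Big),\qquad\lim_{\sigma\to1}\frac{\alpha^*\sqrt{\ell L}}{1-\sigma}=1\quad\text{for fixed }0<\ell\le L.$$

## 4. CONCLUSIONS

With positive semidefinite mixing, the spectral gap restricts the stepsize of NDCG only through the nonconvexity of the local functions. The restriction is asymptotically $\alpha\sqrt{\ell L}<1-\sigma$, and the number of nodes plays no further role. ADCG replaces the gap by its square root while exchanging one vector per iteration. Two questions remain open. We have shown the factor $\chi^2$ to be necessary only when $\ell$ is comparable to $L$, and we do not know the best constant in the condition $\alpha L=O(1)$.
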